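# Finite Termination and Worst-Case Complexity of Stochastic Subgradient Projections with Super Relaxations under Slater's Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Combettes and Madariaga proved that a stochastic block-iterative subgradient projection method converges almost surely when its random relaxation parameters are bounded and $E\lambda_n(2-\lambda_n)$ stays bounded away from zero. We remove the boundedness requirement and obtain mean-square convergence. Our main results show that, under Slater's condition, the same iteration can reach an exactly feasible point, and they determine how long this takes. Consider Lipschitz constraints with condition number $\kappa$, each activated with probability $\pi$, and i.i.d. relaxations with $E\lambda(2-\lambda)>0$. For a fixed lower bound on the averaging weights, the worst-case median termination time over all dimensions is bounded above and below by constant multiples of $\kappa^2/(\pi P[\lambda\geqslant c\kappa^2])$, with two different constants $c$. It is therefore finite for every $\kappa$ exactly when $\lambda$ is unbounded. The best order is $\kappa^6/\pi$, and one problem-independent law attains it up to a logarithmic factor. In a fixed dimension $N\geqslant2$, such relaxations yield almost sure termination on every problem with a Slater point if and only if $\operatorname{ess\,sup}\lambda\geqslant2$.**

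***Index Terms*—Convex feasibility, finite termination, iteration complexity, stochastic algorithm, subgradient projection, super relaxation.**

## I. Introduction

Many recovery and estimation tasks amount to solving a finite system of convex inequalities [1], [5]. We consider such systems in the following form.

**Problem 1** *Let $f_1,\dots,f_p\colon\mathbb R^N\to\mathbb R$ be convex, set $f=\max_{1\leqslant k\leqslant p}f_k$, and suppose that $Z=\{x\in\mathbb R^N\mid f(x)\leqslant0\}$ is nonempty. Find a point of $Z$.*

Combettes and Madariaga [6], [7] solve Problem 1 by extrapolating the average of a random block of subgradient projections and then applying a random relaxation $\lambda_n$. This parameter may exceed 2, in which case they speak of a *super relaxation*. Their main theorem [7, Theorem 3] gives almost sure and $L^1$ convergence when the $\lambda_n$ are bounded by a constant and

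$$\mu=\inf_{n\in\mathbb N}E\big(\lambda_n(2-\lambda_n)\big)>0.\tag{1}$$

The conclusion is asymptotic, and the evidence in [7] that super relaxations help is numerical. We keep the iteration and condition (1), and prove the following.

- Without regularity assumptions, the iterates converge almost surely and in mean square, even when the relaxations are unbounded.
- For Lipschitz constraints with a Slater point, relaxations with a polynomial tail produce an exactly feasible iterate, with any prescribed probability below 1, after a number of iterations that is polynomial in the condition number and independent of $N$.
- For i.i.d. relaxations, a lower bound of the same form holds in the worst case over all dimensions. In particular, no bounded law has a dimension-free termination bound.
- In a fixed dimension $N\geqslant2$, i.i.d. relaxations guarantee almost sure termination under Slater's condition exactly when their essential supremum is at least 2.

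The results are stated in Section II-C and proved in Section III.

## II. Finite termination of the stochastic extrapolated method

### A. Notation

We write $\langle\cdot\,|\,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\operatorname{dist}(\cdot,Z)$ and $\operatorname{proj}_Z$ for the distance to and the projector onto $Z$. Random variables are defined on $(\Omega,\mathcal F,P)$. An index $k$ is *most violated* at $x$ if $f_k(x)=f(x)$. We use the convention $1/0=+\infty$. See [2] for convex analysis.

### B. Subgradient projectors and Slater points

For each $k$, fix a Borel selection $s_k$ of $\partial f_k$. The associated subgradient projector is

$$G_kx=x-\frac{f_k(x)}{\|s_k(x)\|^2}s_k(x)\quad\text{if }f_k(x)>0,\qquad G_kx=x\quad\text{otherwise}.$$

Multiplying $(f_k,s_k)$ by a positive constant does not change $G_k$. Lipschitz constraints can thus be normalized to be 1-Lipschitz.

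A point $z$ with $f(z)<0$ is a *Slater point*. Given a starting point $x_0$, we call an instance of Problem 1 *$\kappa$-conditioned* if every $f_k$ is 1-Lipschitz and some Slater point $z$ satisfies

$$E\|x_0-z\|^2\leqslant\kappa^2f(z)^2.\tag{2}$$

Exact projectors are covered. Indeed, the signed distance to a nonempty closed convex set $C_k\neq\mathbb R^N$ is convex and 1-Lipschitz, and its subgradient projector is the projector onto $C_k$. With this choice of the $f_k$, the Slater points are the interior points of $Z$. If $Z$ contains the ball of center $z$ and radius $r$, and $x_0$ is deterministic, then (2) holds with $\kappa=\|x_0-z\|/r$.

### C. Algorithm and main results

Below, $\mathcal F_n$ is the σ-algebra generated by $x_0$ and all the variables drawn before iteration $n$.

**Algorithm 2** Let $x_0\in L^2(\Omega,\mathcal F,P;\mathbb R^N)$, let $M\geqslant1$ be an integer, and let $\delta\in\,]0,1/M]$ and $\pi\in\,]0,1]$. For $n=0,1,\dots$:

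1. Draw a block $(k_{i,n})_{1\leqslant i\leqslant M}$ of indices, independently of $\mathcal F_n$, so that each $k\in\{1,\dots,p\}$ occurs in it with probability at least $\pi$.
2. Take random weights $(\beta_{i,n})_{1\leqslant i\leqslant M}$ in $[\delta,1]$ with sum 1. Set $u_{i,n}=G_{k_{i,n}}x_n-x_n$ and $u_n=\sum_i\beta_{i,n}u_{i,n}$.
3. Set $d_n=\big(\sum_i\beta_{i,n}\|u_{i,n}\|^2/\|u_n\|^2\big)u_n$ if $u_n\neq0$, and $d_n=0$ otherwise.
4. Draw $\lambda_n\in\,]0,+\infty[$ independently of the σ-algebra generated by $\mathcal F_n$, the block, and the weights.
5. Set $x_{n+1}=x_n+\lambda_nd_n$.

This is the iteration of [7, Algorithm 2] with no upper bound on $\lambda_n$, and with independence required from all preceding data. For uniformly distributed indices one can take $\pi=1/p$. If they are also mutually independent, each index occurs with probability exactly $\pi=1-(1-1/p)^M$. We set

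$$\tau=\inf\{n\in\mathbb N\mid x_n\in Z\}\quad\text{and}\quad Q(s)=\inf_{n\in\mathbb N}P[\lambda_n\geqslant s].$$

The sequence is constant from time $\tau$ on. Our first result extends the asymptotic theory to unbounded relaxations.

**Theorem 3** *Suppose that* (1) *holds. Then there exists $x\in L^2(\Omega,\mathcal F,P;Z)$ such that $x_n\to x$ $P$-a.s. and $E\sup_{j\geqslant n}\|x_j-x\|^2\to0$. If, in addition, $\operatorname{dist}^2(\cdot,Z)\leqslant\nu\sum_k\|G_k\cdot-\cdot\|^2$ for some $\nu\geqslant1/p$, then*

$$(\forall n\in\mathbb N)\quad E\|x_n-x\|^2\leqslant4(1-\mu\delta\pi/\nu)^nE\operatorname{dist}^2(x_0,Z).$$

The next two theorems are the main results.

**Theorem 4** *Suppose that* (1) *holds and that the instance is $\kappa$-conditioned, with $\kappa>0$.*

(i) *For every $\varepsilon\in\,]0,1[$ and every $n\geqslant1$,*
$$P[\tau>n]\leqslant\varepsilon+\frac{2\kappa^2}{n\pi\,Q\big(6\kappa^2/(\varepsilon\sqrt\delta)\big)}.$$

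(ii) *If $Z$ is bounded, with diameter $D$, and $\gamma=-\min f$, then*
$$E\tau\leqslant\frac{2\kappa^2}{\pi\,Q\big(24D^2/(\gamma^2\sqrt\delta)\big)}.$$

**Theorem 5** *Let $p$, $q$, and $T$ be positive integers. There exist a dimension $N$ and a $\sqrt{32q}$-conditioned instance with $p$ constraints and a deterministic $x_0$ which has the following property. For all blocks, weights, and positive relaxations, $x_T\in Z$ is possible only if there are at least $q$ iterations $n<T$ at which the block contains the index 1 and $\lambda_n>q/4$.*

Theorem 5 holds path by path. It involves neither (1) nor independence.

**Corollary 6** *Suppose that each index occurs in each block with probability exactly $\pi$, and that the $\lambda_n$ are copies of a random variable $\lambda$ with $E\lambda(2-\lambda)>0$. For $\kappa^2\geqslant32$, let $T(\kappa)$ be the least $n$ such that $P[\tau\leqslant n]\geqslant1/2$ for every $\kappa$-conditioned instance with $p$ constraints, in every dimension. Then*

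$$\frac{\kappa^2}{128\,\pi\,P[\lambda\geqslant\kappa^2/256]}\leqslant T(\kappa)\leqslant\left\lceil\frac{8\kappa^2}{\pi\,P[\lambda\geqslant24\kappa^2/\sqrt\delta]}\right\rceil.\tag{3}$$

*In particular, $T(\kappa)$ is finite for every $\kappa$ if and only if $\lambda$ is not essentially bounded.*

The dimension in Theorem 5 grows with $q$ and $T$. When it is held fixed, bounded relaxations can suffice, and no Lipschitz assumption is needed.

**Theorem 7** *The following hold.*

(i) *Suppose that* (1) *holds, that there is a Slater point, and that $Q(s)>0$ for every $s<2$. Then $\tau<+\infty$ $P$-a.s.*

(ii) *For all $\rho<2$ and $N\geqslant2$, there is an instance with a Slater point and a starting point for which $\tau=+\infty$ whenever $\sup_n\lambda_n\leqslant\rho$.*

*Hence, for $N\geqslant2$ and i.i.d. relaxations satisfying* (1)*, Algorithm 2 terminates $P$-a.s. on all instances with a Slater point if and only if $\operatorname{ess\,sup}\lambda_0\geqslant2$.*

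### D. Literature comparison

- The closest works are [6] and [7], which randomize the extrapolated method of [5] and introduce super relaxations. The results of [7] concern bounded relaxations and do not address termination. Theorem 3 upgrades the $L^1$ convergence of [7, Theorem 3] to $L^2$ convergence and removes the bound on $\lambda_n$ from the linear rate of [7, Theorem 4]. Its proof is a standard quasi-Fejér argument. Earlier stochastic projection methods [14], [15] use deterministic relaxations.
- For full-dimensional polyhedra, Motzkin and Schoenberg [13] proved that reflections ($\lambda_n\equiv2$) terminate. Goffin [9] obtained termination for constant relaxations above a threshold that depends on the system. Theorem 7(i) continues this line for nonlinear constraints, extrapolated random blocks, and random relaxations. The example in Theorem 7(ii) is the familiar zigzag along a narrow wedge.
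- Termination under Slater's condition is known for methods that add a prescribed perturbation to the step [4], [8], [10], [11], [18], and for perceptron-type methods with prescribed step sizes [3], [17]. The results of [11] and [18] allow random activation. In Algorithm 2, by contrast, the step is a problem-independent random multiple of $d_n$, and it vanishes with the residual.

When the radius of an inscribed ball is known, perceptron-type methods need only $O(\kappa^2)$ corrections [17], [18]. This is fewer than any law achieves in (3), so we do not claim a faster way of solving problems with a Slater point. What we determine is the complexity of the method of [7], which needs no such information and keeps the guarantees of Theorem 3 when $Z$ has empty interior. We know of no earlier termination bound for it. Our lower bound uses a subgradient projector that is not an exact projector, and its sharpness for exact projectors is not asserted.

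Three ideas are borrowed. The progress made by a step as long as the radius of an inscribed ball is the perceptron argument [17], [18]. Supplying a fresh coordinate at each step is a classical device for lower bounds [16]. The proof of Theorem 7 uses the semismoothness of convex functions [12].

### E. Choice of the relaxation law

Since $\lambda^2\leqslant4-2\lambda(2-\lambda)$, condition (1) implies that

$$E\lambda_n^2\leqslant4.\tag{4}$$

Thus $P[\lambda\geqslant s]\leqslant4/s^2$, and (3) gives $T(\kappa)\geqslant2^{-25}\kappa^6/\pi$ for every admissible law. For fixed $\delta$, this order is attained.

**Example 8** Set $\Lambda=24\kappa^2/\sqrt\delta$. Let $\lambda=\Lambda$ with probability $1/(2\Lambda^2)$, and $\lambda=1$ otherwise. Then $E\lambda(2-\lambda)=1-E(\lambda-1)^2\geqslant1/2$, and (3) gives $T(\kappa)\leqslant\lceil9216\,\kappa^6/(\pi\delta)\rceil$.

**Example 9** The following law does not depend on the problem. For each integer $j\geqslant1$, let $\lambda=2^j$ with probability $4^{-j}/(2j(j+1))$, and let $\lambda=1$ otherwise. Again $E\lambda(2-\lambda)\geqslant1/2$. For $s\geqslant2$, the atom with $j=\lceil\log_2s\rceil$ gives $P[\lambda\geqslant s]\geqslant1/(8s^2\log_2^2(4s))$. Hence

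$$T(\kappa)=O\big(\kappa^6\log^2(\kappa/\delta)/(\pi\delta)\big).$$

**Example 10** The super relaxation laws tested in [7] have essential supremum $2.3$ or $2.5$. By Theorem 7(i), they terminate almost surely whenever there is a Slater point. By Theorem 7(ii), the constant choices $1$ and $1.9$ tested there do not have this property.

## III. Proofs

### A. One iteration

We drop the index $n$ and consider the vector $d$ computed at a point $x$. Set $I=\{i\mid f_{k_i}(x)>0\}$. If $I=\varnothing$, then $d=0$ and we set $\psi=0$.

**Lemma 11** *Suppose that $I\neq\varnothing$. Then $u\neq0$ and $d\neq0$. Set $v=d/\|d\|$, $c_i=\beta_i\|u_i\|/\|u\|$, and*

$$\psi(y)=\sum_{i\in I}c_i\,\frac{-f_{k_i}(x)-\langle y-x\,|\,s_{k_i}(x)\rangle}{\|s_{k_i}(x)\|}.$$

*Then $\sum_{i\in I}c_i\geqslant1$, $\psi\geqslant0$ on $Z$, and, for all $y\in\mathbb R^N$ and $\lambda>0$,*

$$\langle v\,|\,y-x\rangle=\|d\|+\psi(y),\qquad\|d\|^2\geqslant\textstyle\sum_i\beta_i\|u_i\|^2,\tag{5}$$

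$$\|x+\lambda d-y\|^2=\|x-y\|^2+\lambda(\lambda-2)\|d\|^2-2\lambda\|d\|\psi(y).\tag{6}$$

*Suppose further that $\|s_{k_i}(x)\|\leqslant1$ for all $i\in I$. Then*

$$(\forall y\in Z)\quad\psi(y)\geqslant|f(y)|\textstyle\sum_{i\in I}c_i\geqslant|f(y)|,\tag{7}$$

*and $\|d\|\geqslant\sqrt\delta f(x)$ if the block contains a most violated index.*

*Proof.* For $i\in I$, the definition of $G_{k_i}$ gives

$$\langle u_i\,|\,y-x\rangle=\|u_i\|^2+\|u_i\|\,\frac{-f_{k_i}(x)-\langle y-x\,|\,s_{k_i}(x)\rangle}{\|s_{k_i}(x)\|}.$$

By the subgradient inequality, the numerator is at least $-f(y)$. Averaging with $y\in Z$ shows that $\langle u\,|\,y-x\rangle>0$, so $u\neq0$. Averaging with an arbitrary $y$ and dividing by $\|u\|$ gives the identity in (5), from which (6) follows. The bound on the numerator also gives $\psi\geqslant0$ on $Z$ and the first inequality in (7).

The triangle inequality yields $\sum_{i\in I}c_i\geqslant1$. The inequality $\|u\|^2\leqslant\sum_i\beta_i\|u_i\|^2$ yields the lower bound in (5). Finally, if $k_i$ is most violated and $\|s_{k_i}(x)\|\leqslant1$, then $\|u_i\|\geqslant f(x)$, so $\|d\|^2\geqslant\delta f(x)^2$. ∎

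Note that (6) also holds when $I=\varnothing$, and that $\|d\|\leqslant\|x-y\|$ for every $y\in Z$.

### B. Proof of Theorem 3

By (4), independence, and the last observation, every $x_n$ is square integrable. Let $y$ be a square integrable, $\mathcal F_n$-measurable, $Z$-valued random variable. Lemma 11 gives

$$E(\|x_{n+1}-y\|^2\mid\mathcal F_n)\leqslant\|x_n-y\|^2-\mu E(\|d_n\|^2\mid\mathcal F_n),\tag{8}$$

$$E(\|d_n\|^2\mid\mathcal F_n)\geqslant\delta\pi\textstyle\sum_k\|G_kx_n-x_n\|^2.\tag{9}$$

Taking $y$ constant shows that $\sum_nE\|d_n\|^2<+\infty$. Hence $S=\sum_n\lambda_n^2\|d_n\|^2$ is integrable by (4), and $G_kx_n-x_n\to0$ $P$-a.s. for every $k$ by (9).

By (6), $\|x_{n+1}-y\|^2\leqslant\|x_n-y\|^2+\lambda_n^2\|d_n\|^2$ for all $y\in Z$. Thus, almost surely, $(x_n)_{n\in\mathbb N}$ is bounded and $(\|x_n-y\|)_{n\in\mathbb N}$ converges for all $y\in Z$. Subgradients are bounded on bounded sets and $f_k(x_n)\leqslant\|s_k(x_n)\|\,\|G_kx_n-x_n\|$, so every cluster point lies in $Z$. Consequently, $x_n$ converges $P$-a.s. to some $x\in Z$. For a fixed $y\in Z$, we have $\sup_n\|x_n-y\|^2\leqslant\|x_0-y\|^2+S$. Dominated convergence then proves the first assertion.

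Under linear regularity, (8) and (9) with $y=\operatorname{proj}_Zx_n$ give

$$E\operatorname{dist}^2(x_{n+1},Z)\leqslant(1-\mu\delta\pi/\nu)E\operatorname{dist}^2(x_n,Z).$$

Iterating (8) with the same $y$ and passing to the limit gives $E\|x-\operatorname{proj}_Zx_n\|^2\leqslant E\operatorname{dist}^2(x_n,Z)$. Hence $E\|x_n-x\|^2\leqslant4E\operatorname{dist}^2(x_n,Z)$, and the rate follows. ∎

### C. Proof of Theorem 4

Our potential is the squared condition number of the current point,

$$\Phi(x)=\inf_{f(y)<0}K_y(x)^2,\quad\text{where}\quad K_y(x)=\frac{\|x-y\|}{|f(y)|}.$$

By continuity, the infimum can be restricted to a countable dense subset $Y$ of $\{f<0\}$. Since $f$ is 1-Lipschitz, $\Phi\geqslant1$ outside $Z$.

The next lemma shows that a large relaxation lowers $\Phi$ by a fixed amount, however close $x$ is to $Z$. The reason is that the Slater point can be chosen after the length of the step is known.

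**Lemma 12** *Let $x\notin Z$ and let $y$ be a Slater point. Set $t=|f(y)|$, $K=K_y(x)$, $e=f(x)$, and $b=\lambda\|d\|$. Then*

$$\Phi(x+\lambda d)\leqslant K^2+\frac{\lambda(\lambda-2)\|d\|^2}{t^2}-\frac12\,1_{[\lambda\geqslant2\text{ and }b\geqslant\min\{t,\,5K^2e\}]}.$$

*Proof.* By (6) and (7),

$$\Phi(x+\lambda d)\leqslant K^2+\lambda(\lambda-2)\|d\|^2/t^2-2b/t.$$

This settles every case except $\lambda\geqslant2$ and $5K^2e\leqslant b<t$. In that case, set $\alpha=(b+e)/(t+e)\in\,]0,1[$ and $y'=x+\alpha(y-x)$. By convexity, $f(y')\leqslant e-\alpha(t+e)=-b$. Moreover, $\|x-y'\|=\alpha Kt\leqslant K(b+e)$. Applying (6) and (7) at $y'$ gives

$$\|x+\lambda d-y'\|^2\leqslant K^2(b+e)^2+b^2-2b^2.$$

Since $e/b\leqslant1/(5K^2)$ and $K\geqslant1$, we obtain

$$\Phi(x+\lambda d)\leqslant K^2(1+e/b)^2-1\leqslant K^2+\tfrac25+\tfrac1{25}-1\leqslant K^2-\tfrac12.$$

As $\lambda(\lambda-2)\geqslant0$, the claim follows. ∎

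(i): Fix $y\in Y$ and work on $[\tau>n]$. Suppose that the block contains a most violated index at $x_n$ and that $\lambda_n\geqslant5K_y(x_n)^2/\sqrt\delta$. Then the indicator in Lemma 12 equals 1, by Lemma 11. This event has conditional probability at least $\pi Q(5K_y(x_n)^2/\sqrt\delta)$ given $\mathcal F_n$. By (1), the middle term in Lemma 12 has nonpositive conditional expectation. Therefore,

$$E(\Phi(x_{n+1})\mid\mathcal F_n)\leqslant K_y(x_n)^2-\frac\pi2Q\big(5K_y(x_n)^2/\sqrt\delta\big).$$

Almost surely on $[\tau>n]$, this holds for all $y\in Y$ at once. Let $K_y(x_n)^2$ tend to $\Phi(x_n)\geqslant1$, and recall that $Q$ is nonincreasing. Since $x_{n+1}=x_n$ on $[\tau\leqslant n]$, we get

$$E(\Phi(x_{n+1})\mid\mathcal F_n)\leqslant\Phi(x_n)-\frac\pi2Q\big(6\Phi(x_n)/\sqrt\delta\big)1_{[\tau>n]}.\tag{10}$$

Thus $(\Phi(x_n))_{n\in\mathbb N}$ is a nonnegative supermartingale, and $E\Phi(x_0)\leqslant\kappa^2$ by (2). Set $H=\kappa^2/\varepsilon$. The maximal inequality gives $P[\sup_j\Phi(x_j)>H]\leqslant\varepsilon$. Summing the expectations in (10) over the first $n$ iterations gives

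$$\frac{n\pi}2\,Q(6H/\sqrt\delta)\,P\big[\tau>n\text{ and }\sup\nolimits_j\Phi(x_j)\leqslant H\big]\leqslant\kappa^2.$$

These two bounds prove (i).

(ii): Let $\bar z$ minimize $f$ and set $\Lambda=24D^2/(\gamma^2\sqrt\delta)$. The ball of center $\bar z$ and radius $\gamma$ lies in $Z$, so $\Lambda\geqslant2/\sqrt\delta$. We claim that

$$E(\Phi(x_{n+1})\mid\mathcal F_n)\leqslant\Phi(x_n)-\frac\pi2Q(\Lambda)1_{[\tau>n]}.\tag{11}$$

If $0<f(x_n)<\gamma$, the midpoint of $x_n$ and $\bar z$ lies in $Z$. Then $\Phi(x_n)\leqslant4D^2/\gamma^2$, and (11) follows from (10).

If $f(x_n)\geqslant\gamma$, suppose that the block contains a most violated index and that $\lambda_n\geqslant\Lambda$. Then $\lambda_n\|d_n\|\geqslant\gamma\geqslant|f(y)|$ for every $y\in Y$, so the indicator in Lemma 12 equals 1. Taking conditional expectations and then the infimum over $y$ gives (11).

Summing the expectations in (11) proves (ii). ∎

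### D. Proofs of Theorem 5 and Corollary 6

*The instance.* Consider the words of length at most $q+1$ over the alphabet $\{0,\dots,2T\}\times\{1,\dots,T\}$, including the empty word $\circ$. They index the coordinates of $x=(\xi_w)_w\in\mathbb R^N$ and the canonical basis $(e_w)_w$. Write $|w|$ for the length of $w$, and $v\preceq w$ if $v$ is a nonempty prefix of $w$, possibly $w$ itself.

For $w\neq\circ$ with last letter $(\ell,i)$, let $w^-$ be $w$ without that letter, call $w$ a *child* of $w^-$, and set $\theta_w=q2^{-\ell-1}$. Define

$$g_w(x)=-\frac{\sqrt q\,\xi_\circ+\sum_{v\preceq w}(\xi_v+\theta_v)}{q+|w|}\quad(|w|\leqslant q),$$

$$h_w(x)=\xi_w+g_{w^-}(x)\quad(w\neq\circ),\qquad F=\max_{w\neq\circ}h_w.$$

For $1\leqslant|w|\leqslant q$, we have

$$(q+|w|)\,g_w=(q+|w|-1)\,g_{w^-}-(\xi_w+\theta_w).\tag{12}$$

The gradient of $h_w$ is

$$a_w=e_w-\frac{\sqrt q\,e_\circ+\sum_{v\preceq w^-}e_v}{q+|w|-1}.$$

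Direct computation gives $\|a_w\|^2=1+1/(q+|w|-1)\in[1,2]$. It also gives $\langle a_v\,|\,a_w\rangle=0$ if one of $v,w$ is a proper prefix of the other, and $\langle a_v\,|\,a_w\rangle>0$ otherwise. Consequently,

$$\text{a step in the direction }-a_w\text{ increases none of the functions }h_v.\tag{13}$$

For $1\leqslant|w|\leqslant q$, we also have $\langle\nabla g_w\,|\,a_w\rangle=0$, so such a step leaves $g_w$ unchanged.

Set $f_1=F/\sqrt2$, and $f_k\equiv-1$ for $k\geqslant2$. These functions are convex and 1-Lipschitz. Fix an ordering of the words. Set $s_1(x)=a_w/\sqrt2$, where $w$ is the first maximizer of $w\mapsto h_w(x)$ such that

$$qF(x)/4<\theta_w\leqslant qF(x)/2,\tag{14}$$

or the first maximizer if none satisfies (14). This is a Borel selection of $\partial f_1$.

Take $x_0=-\sqrt q\,e_\circ$ and $z=\sqrt q\,e_\circ$. Then $F(x_0)=1$ and $F(z)\leqslant-1/2$. Hence $\|x_0-z\|^2=4q\leqslant32qf(z)^2$, so the instance is $\sqrt{32q}$-conditioned.

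*The dynamics.* If the block at iteration $n$ does not contain the index 1, then $x_{n+1}=x_n$. If it does, then $d_n=G_1x_n-x_n$, whatever the weights. When $F(x_n)>0$, this means that

$$x_{n+1}=x_n-b_na_w,\qquad0<b_n\leqslant\lambda_nF(x_n),$$

where $w$ is the selected word. We then say that $w$ is *used* at iteration $n$, and that it is *marked* if also $\lambda_n>q/4$. Such a step lowers $\xi_w$ by $b_n$, raises the coordinates of the proper prefixes of $w$, and changes no other coordinate.

Suppose that fewer than $q$ iterations $n<T$ contain the index 1 and have $\lambda_n>q/4$. Then fewer than $q$ words are marked before time $T$. We show by induction that, at every time $n\leqslant T$:

(a) $4^{-n}\leqslant F(x_n)\leqslant1$;

(b) no word has been used twice;

(c) every nonempty proper prefix $v$ of a used word is marked and satisfies $h_v(x_n)<0$.

These properties hold at time 0. Assume them at time $n<T$. We may suppose that the block contains the index 1. Write $x_n=(\xi_w)_w$. By (b) and (c), each nonempty word $w$ is of one of three types:

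- It is unused, and $\xi_w=0$.
- It was used at some iteration $j$ and is not a proper prefix of a used word, and $\xi_w=-b_j<0$.
- It was used at some iteration $j$ and is a proper prefix of a used word, and then $\xi_w\geqslant-b_j$ and $h_w(x_n)<0$.

Fewer than $T$ words have been used. Thus every word of length at most $q$ has, for each $\ell\in\{0,\dots,2T\}$, an unused child whose last letter has first component $\ell$. Since $F(x_n)>0$, it follows that $F(x_n)=\max_vg_v(x_n)$. Moreover, the maximizers of $w\mapsto h_w(x_n)$ are exactly the unused children of the maximizers of $v\mapsto g_v(x_n)$. By (a), one of these children satisfies (14).

The selected word $w$ is therefore unused, which preserves (b). It satisfies (14), and $v=w^-$ satisfies $g_v(x_n)=F(x_n)$.

Suppose that $v\neq\circ$. Since $g_{v^-}(x_n)\leqslant g_v(x_n)$, identity (12) gives

$$h_v(x_n)+\theta_v=(q+|v|)\big(g_{v^-}(x_n)-g_v(x_n)\big)\leqslant0\quad\text{and}\quad\xi_v+\theta_v\leqslant-g_v(x_n)<0.$$

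Hence $h_v(x_n)<0$, and $v$ was used at some iteration $j$ with $b_j>\theta_v$. The word selected at iteration $j$ satisfied (14), so $\lambda_j\geqslant b_j/F(x_j)>q/4$. Thus $v$ is marked. Its nonempty proper prefixes are covered by (c) at time $n$. Together with (13), this proves (c) at time $n+1$.

All nonempty prefixes of $v$ are marked, so $|v|\leqslant q-1$ and $|w|\leqslant q$. The children of $w$ exist, and their coordinates are still zero at time $n+1$. By (12) and (14),

$$F(x_{n+1})\geqslant g_w(x_{n+1})=g_w(x_n)=\frac{(q+|w|-1)F(x_n)-\theta_w}{q+|w|}\geqslant\frac{q/2+|w|-1}{q+|w|}F(x_n)\geqslant\frac{F(x_n)}4.$$

By (13), $F(x_{n+1})\leqslant F(x_n)$. This proves (a) and completes the induction. In particular, $F(x_T)>0$, that is, $x_T\notin Z$. ∎

*Proof of Corollary 6.* The upper bound is Theorem 4(i) with $\varepsilon=1/4$. For the lower bound, fix $T\geqslant1$ and apply Theorem 5 with $q=\lfloor\kappa^2/32\rfloor\geqslant\kappa^2/64$. The number of iterations counted in that theorem has expectation $T\pi P[\lambda>q/4]$. By Markov's inequality,

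$$P[\tau\leqslant T]\leqslant\frac{T\pi P[\lambda>q/4]}q\leqslant\frac{64\,T\pi P[\lambda\geqslant\kappa^2/256]}{\kappa^2}.$$

This is less than $1/2$ when $T$ is below the left-hand side of (3). ∎

### E. Proof of Theorem 7

(i): For an integer $m\geqslant1$, call iteration $n$ *$m$-good* if its block contains a most violated index at $x_n$ and $\lambda_n\geqslant2-1/m$. Given $\mathcal F_n$, this has probability at least $\pi Q(2-1/m)>0$. By the conditional Borel–Cantelli lemma, almost surely, for every $m$ there are arbitrarily late runs of $m$ consecutive $m$-good iterations.

Fix an outcome with this property for which $x_n\to x\in Z$ (Theorem 3). Suppose that $x_n\notin Z$ for all $n$. We derive a contradiction.

The subgradients $s_k(x_n)$ are bounded. After dividing all the $f_k$ by one constant, we may assume that their norms are at most 1. Let $z$ be a Slater point, and set

$$t=|f(z)|,\quad R=\sup_n\|x_n-z\|,\quad K=R/t,\quad r_n=\|x_n-x\|>0,\quad b_n=\lambda_n\|d_n\|.$$

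Let $v_n$, $c_{i,n}$, and $\psi_n$ be as in Lemma 11. Iterations with $d_n=0$ are omitted from the sums below. If $f_k(x_n)>0$, then $t\leqslant f_k(x_n)-f_k(z)\leqslant R\|s_k(x_n)\|$. Hence $\|s_k(x_n)\|\geqslant1/K$ and $K\geqslant1$. By (5) and (7), we also have $\sum_ic_{i,n}\leqslant K$.

*Step 1: $\psi_n(x)=o(r_n)$.* For large $n$, only indices with $f_k(x)=0$ can be violated at $x_n$. For such an index, with $h=x_n-x$, the subgradient inequality gives

$$-f_k(x_n)-\langle x-x_n\,|\,s_k(x_n)\rangle\leqslant f_k(x+2h)-2f_k(x+h).$$

The right-hand side is $o(\|h\|)$. Indeed, a convex function on $\mathbb R^N$ is locally Lipschitz and directionally differentiable, so compactness of the unit sphere gives $f_k(x+h)=f_k'(x;h)+o(\|h\|)$. With the bounds above, this shows that $\varepsilon_n=\sup_{j\geqslant n}\psi_j(x)/r_j\to0$.

From now on, $n$ is so large that $\varepsilon_n\leqslant1/(32K^2)$ and $r_j\leqslant t/2$ for all $j\geqslant n$.

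*Step 2: the remaining path is short.* For $j\geqslant n$, (5) and (7) give $\langle v_j\,|\,z-x\rangle\geqslant t-r_j\geqslant t/2$. Since $x_{j+1}-x_j=b_jv_j$, summation gives $(t/2)\sum_{j\geqslant n}b_j\leqslant\langle x-x_n\,|\,z-x\rangle\leqslant Rr_n$. As $r_j\leqslant\sum_{i\geqslant j}b_i$, we obtain

$$\sum_{j\geqslant n}b_j\leqslant2Kr_n\quad\text{and}\quad\sum_{j\geqslant n}b_jr_j\leqslant4K^2r_n^2.\tag{15}$$

*Step 3: the violation is comparable to $r_n$.* Let $y\in Z$. By (5), $\langle v_j\,|\,y-x\rangle=\psi_j(y)-\psi_j(x)\geqslant-\varepsilon_nr_j$ for $j\geqslant n$. Hence, by (15),

$$\|y-x_n\|^2\geqslant r_n^2+2\langle x-x_n\,|\,y-x\rangle\geqslant(1-8K^2\varepsilon_n)r_n^2\geqslant r_n^2/4.$$

The point $y=x_n+\frac{f(x_n)}{f(x_n)+t}(z-x_n)$ lies in $Z$ and satisfies $\|y-x_n\|\leqslant Kf(x_n)$. Thus $f(x_n)\geqslant r_n/(2K)$ for all large $n$.

*Step 4: long runs are impossible.* Fix $m>8K^2/\sqrt\delta$ and a large $n$ such that iterations $n,\dots,n+m-1$ are $m$-good. For $j$ in this run, (6) and $\|d_j\|\leqslant r_j$ give

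$$r_{j+1}^2\geqslant r_j^2-(1/m+2\varepsilon_n)b_jr_j.$$

By (15), $r_j^2\geqslant(1-4K^2/m-8K^2\varepsilon_n)r_n^2\geqslant r_n^2/4$ throughout the run. Since $\lambda_j\geqslant1$, Lemma 11 and Step 3 give

$$b_j\geqslant\sqrt\delta f(x_j)\geqslant\sqrt\delta\,r_n/(4K).$$

Summing over the run and using (15) yields $m\leqslant8K^2/\sqrt\delta$, a contradiction.

(ii): We may take $\rho\geqslant1$. We may also take $N=2$, since further coordinates can be ignored. Choose $A>1$ and $\eta>0$ such that $\rho(1+A\eta^2)\leqslant2A/(A+1)$. Then $A\eta^2<1$.

Set $f_1(\xi_1,\xi_2)=|\xi_1|-\eta\xi_2$, with subgradients selected among $(\pm1,-\eta)$, and $f_k\equiv-1$ for $k\geqslant2$. The point $(0,1)$ is a Slater point. Write $h=-\eta\xi_2$. The region defined by $h>0$ and $|\xi_1|\leqslant Ah$ is disjoint from $Z$ and contains $x_0=(0,-1)$. We show that it is invariant.

By symmetry, we need only consider a nontrivial step with subgradient $(1,-\eta)$. It has the form

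$$\xi_1^+=\xi_1-b,\qquad h^+=h-\eta^2b,\qquad0<b\leqslant\rho(\xi_1+h).$$

Since $A\eta^2<1$, we have $\xi_1^+<Ah^+$. Since $\xi_1\leqslant Ah$, we also have

$$(1+A\eta^2)b\leqslant\frac{2A}{A+1}(\xi_1+h)\leqslant Ah+\xi_1,$$

that is, $\xi_1^+\geqslant-Ah^+$. These two inequalities imply $h^+>0$ and $|\xi_1^+|\leqslant Ah^+$. ∎

## IV. Conclusion

Under Slater's condition and (1), the termination of the stochastic extrapolated subgradient projection method with i.i.d. relaxations is governed by the upper tail of their law. A law bounded by a constant below 2 can fail to terminate in the plane. A law whose essential supremum is at least 2 terminates almost surely in every finite dimension. For Lipschitz constraints, a dimension-free bound exists for every $\kappa$ precisely when the law is unbounded, and, for a fixed lower bound on the weights, the best worst-case median termination time has order $\kappa^6/\pi$. Super relaxations thus have a provable benefit, and they keep almost sure and mean-square convergence when there is no Slater point. The sharp complexity in fixed dimension and for exact projectors is not determined here.

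## References

[1] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.*, vol. 38, pp. 367–426, 1996.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, New York, 2017.

[3] H. H. Bauschke and T. T. Tung, Finite convergence of a generalized perceptron algorithm, 2026. arXiv:2604.22265

[4] H. H. Bauschke, C. Wang, X. Wang, and J. Xu, On the finite convergence of a projected cutter method, 2014. arXiv:1405.2877

[5] P. L. Combettes, Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections, *IEEE Trans. Image Process.*, vol. 6, pp. 493–506, 1997.

[6] P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, 2025. arXiv:2504.02761

[7] P. L. Combettes and J. I. Madariaga, Stochastic block-iterative parallel subgradient projections method with super relaxations for convex feasibility.

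[8] A. R. De Pierro and A. N. Iusem, A finitely convergent "row-action" method for the convex feasibility problem, *Appl. Math. Optim.*, vol. 17, pp. 225–235, 1988.

[9] J.-L. Goffin, The relaxation method for solving systems of linear inequalities, *Math. Oper. Res.*, vol. 5, pp. 388–414, 1980.

[10] V. Guigues, R. Behling, and A. W. Henarejos, Relaxed centralized circumcentered-reflection methods for convex feasibility: Convergence and finite termination, 2026. arXiv:2610.13713

[11] V. I. Kolobov, S. Reich, and R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, 2019. arXiv:1905.05660

[12] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.*, vol. 15, pp. 959–972, 1977.

[13] T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.*, vol. 6, pp. 393–404, 1954.

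[14] I. Necoara, P. Richtárik, and A. Patrascu, Randomized projection methods for convex feasibility: Conditioning and convergence rates, *SIAM J. Optim.*, vol. 29, pp. 2814–2852, 2019.

[15] A. Nedić, Random projection algorithms for convex set intersection problems, *Proc. 49th IEEE Conf. Decis. Control*, pp. 7655–7660, 2010.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[17] A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Sympos. Math. Theory of Automata*, vol. 12, pp. 615–622, 1962.

[18] B. T. Polyak, Random algorithms for solving convex inequalities, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 409–422. Elsevier, Amsterdam, 2001.
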